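# WEAVE DISTRIBUTIONS CONTROL GRAPH EDIT DISTANCE: A STABLE ISOMORPHISM THEOREM AND A PATHWIDTH DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SEED framework avoids computing graph edit distance by representing a graph through the distribution of its WEAVEs, which are random walks whose nodes are named by their earliest visit times. Its guarantee is that exactly equal distributions of long enough walks force isomorphism. We prove that close distributions force small edit distance. Consider two undirected graphs with $m$ edges each, at most $n$ nodes and no isolated node, and walks of length $k$ started from stationarity. Their normalized edit distance is at most the total variation distance between their WEAVE distributions plus $18\nu^{1/14}$. Here $\nu\le\min\{m,n\ln n\}/k$ measures how often the walk on one of the graphs meets something new. Nothing is assumed about degrees, connectivity or expansion. A Hölder version holds for Wasserstein distance and tolerates lossy autoencoders. We then consider minor-closed classes of attributed graphs under a degree bound $\Delta\ge3$. On such a class, $\mathrm{poly}(1/\varepsilon)$ WEAVEs of length $\mathrm{poly}(1/\varepsilon)$ separate every given $\varepsilon$-far pair of equal size if and only if the class has bounded pathwidth. Otherwise $\exp(\Omega(\varepsilon^{-1/3}))$ steps can be necessary, already on forests.

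## 1 INTRODUCTION

Unsupervised learning on graphs needs a way to tell how different two graphs are. Edit distance is the natural choice, but it requires an optimal alignment of the nodes. The SEED paper (Anonymous) proposes to sample WEAVEs, autoencode them, and compare the resulting distributions. Two WEAVEs can be compared position by position, so no alignment is ever computed.

That paper proves that two connected graphs with at most $m$ edges are isomorphic exactly when their WEAVE distributions of length $k\ge 2m-1$ coincide. It also observes experimentally that a few short walks work well. The theorem does not explain the observation, because it gives no lower bound on the difference between two distributions. It therefore says nothing about finitely many samples or an imperfect autoencoder. We address two questions that this leaves open.

**Q1: If two graphs have close WEAVE distributions, can their nodes be aligned well?** They can. For graphs with $m$ edges each, at most $n$ nodes and no isolated node, Theorem 1 shows that stationary walks of length $O_\varepsilon(\min\{m,n\log n\})$ satisfy

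$$\text{normalized edit distance}\ \le\ \text{total variation distance between WEAVE distributions}+\varepsilon .$$

Such walks may see only a small part of the graph, since cover times can be of order $n^3$. Much shorter walks suffice whenever they mostly retrace their own edges, and this can be checked from the WEAVEs of one graph.

**Q2: When are a few short walks enough, whatever the size of the graphs?** For minor-closed classes of attributed graphs under a degree bound $\Delta\ge3$, Theorem 2 gives the answer. Polynomial length and sample number suffice exactly when the pathwidth is bounded. Otherwise the cost can be exponential in a power of $1/\varepsilon$. In particular, neither planarity nor acyclicity is enough.

The difficulty in Q1 is that a pair of matching WEAVEs aligns only the nodes that it visits, and different pairs may disagree completely. We resolve these conflicts by running a proposal algorithm twice, once on nodes and once on oriented edges, and showing that the two runs nearly agree.

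## 2 RELATED WORK

**Anonymous walks.** WEAVEs without attributes are the anonymous walks of Micali & Zhu (2016), who reconstruct neighborhoods from exact walk distributions. Ivanov & Burnaev (2018) use them for graph embedding. Kim et al. (2025) obtain universality from walks that cover the graph. This takes $O(n^3)$ steps for the simple walk, and $O(n^2)$ for a degree-biased walk that also records adjacencies. Chen et al. (2024) prove injectivity of their model at length $4n^3$.

**Local statistics and edit distance.** Newman & Sohler (2013) show that neighborhood statistics determine bounded-degree hyperfinite graphs up to small edit distance; see also Elek (2012). This is the closest earlier result. It observes entire balls, and it applies to all bounded-degree forests. Limits of the Weisfeiler-Lehman hierarchy for approximate isomorphism are studied by O'Donnell et al. (2014) and Dahan et al. (2026). Munteanu & Păunescu (2021) study, for sofic representations, the passage from an alignment of many copies to an alignment of one copy, which is a relative of our rounding step.

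**Borrowed techniques.** We use the algorithm of Gale & Shapley (1962) in the monotone form of Fleiner (2003), truncated as in Floréen et al. (2008). Repeating proposals at several levels to enlarge a matching follows Király (2011) and Kavitha (2014). That anonymous algorithms commute with covering maps goes back to Angluin (1980), and we need an approximate form of this fact. We also use the level-set argument of Namioka (1964), an entropy bound on selection bias of the kind proved by Russo & Zou (2016), and parity constraints in the spirit of Cai et al. (1992).

Our bound needs neither exact distributions nor a walk that covers the graph, and it holds without bounded degree or hyperfiniteness.

## 3 FROM WEAVE DISTRIBUTIONS TO NODE ALIGNMENTS

All graphs are finite, simple and undirected, and have no isolated node. Each node has an attribute vector, which may be constant. Two nodes are *compatible* if their attributes are at Euclidean distance less than $1$. For categorical attributes in one-hot form, this means equality. An *arc* is an oriented edge, $d(u)$ is the degree of $u$, and $\mathrm{vol}(S)=\sum_{u\in S}d(u)$. Throughout, $\mathcal G$ and $\mathcal H$ have $m$ edges each and at most $n$ nodes.

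### 3.1 OVERVIEW

The argument has three components.

- **Coupling.** Close WEAVE distributions give a random pair of similar walks, and hence a random partial map from $\mathcal G$ to $\mathcal H$.
- **Weighting.** Weighted by visit counts, these partial maps form a fractional alignment that loses few edges.
- **Rounding.** The fractional alignment is converted into one injective map.

### 3.2 SAMPLING

Let $X_0,\dots,X_k$, with $k\ge1$, be a simple random walk on $\mathcal G$. Its WEAVE records, at each position $t$, the attribute of $X_t$ and the earliest visit time $\min\{s:X_s=X_t\}$.

Unless stated otherwise, the walk is *stationary*: $\Pr[X_0=u]=d(u)/2m$. This gives all edges equal weight, as edit distance does. On regular graphs it coincides with a uniform start, and Section 4 treats both starts. We write $P_{\mathcal G}$ for the WEAVE distribution.

**Novelty.** Let $r_V$ and $r_E$ be the numbers of distinct nodes and distinct edges of the walk on $\mathcal G$. Both can be read from the WEAVE. The novelty of $\mathcal G$ is

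$$\nu=\frac{\min\{\mathbb E\,r_E,\ \ln n\cdot\mathbb E\,r_V\}}{k},\qquad\text{so that}\qquad \frac1k\le\nu\le\frac{\min\{m,\ n\ln n\}}{k}. \tag{1}$$

### 3.3 DISTANCES

**Distances between distributions.** A position is a *mismatch* of two WEAVEs if their earliest visit times differ there or their nodes there are incompatible. Let $c\in[0,1]$ be the fraction of the $k+1$ positions that are mismatches. The Wasserstein distance $W_k$ is the minimum of $\mathbb E\,c$ over couplings of $P_{\mathcal G}$ and $P_{\mathcal H}$. Their total variation distance is $\mathrm{TV}_k$.

**Edit distance.** An *alignment* is an injective map $\varphi$ from a subset of $V(\mathcal G)$ to $V(\mathcal H)$ that sends each node to a compatible node. It *keeps* an arc $(u,v)$ if $(\varphi u,\varphi v)$ is defined and is an arc of $\mathcal H$. Let $\mathrm{keep}(\varphi)$ count the kept arcs, and put

$$\mathrm{ed}(\mathcal G,\mathcal H)=1-\max_\varphi\frac{\mathrm{keep}(\varphi)}{2m}.$$

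For unattributed graphs of equal order, $2m\cdot\mathrm{ed}$ is the least number of edge insertions and deletions that make them isomorphic.

**Fractional alignments.** A fractional alignment gives each alignment $\psi$ a weight $\mu_\psi\ge0$, so that the alignments using any given node of either graph have total weight at most $1$. Its *value* and *leakage* are

$$\alpha=\frac1{2m}\sum_\psi\mu_\psi\,\mathrm{keep}(\psi),\qquad
\beta=\frac1{2m}\sum_\psi\mu_\psi\big(\mathrm{vol}(\mathrm{dom}\,\psi)+\mathrm{vol}(\mathrm{im}\,\psi)-2\,\mathrm{keep}(\psi)\big).$$

Since $\mathrm{keep}(\psi)$ is at most either volume, $\alpha\le1$ and $\beta\ge0$.

### 3.4 THEORETICAL RESULTS

All proofs are in the Appendix. The first lemma performs the coupling and weighting, and the second performs the rounding.

**Lemma 1.** *Take any coupling of the stationary walks on $\mathcal G$ and $\mathcal H$, and any event $\mathcal E$. Put $\eta=2\,\mathbb E[c\,\mathbf 1_{\mathcal E}]+9\sqrt\nu$. There is a fractional alignment with $\alpha\ge\Pr[\mathcal E]-\eta$ and $\beta\le2\eta$.*

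**Lemma 2.** *If there is a fractional alignment of value $\alpha$ and leakage $\beta$, then $\mathrm{ed}(\mathcal G,\mathcal H)\le1-\alpha+10\beta^{1/7}$.*

Together they give the main result.

**Theorem 1.** *Let $\mathcal G$ and $\mathcal H$ be attributed graphs with $m$ edges each, at most $n$ nodes and no isolated node. For stationary walks of any length $k\ge1$,*

$$\mathrm{ed}(\mathcal G,\mathcal H)\ \le\ \min\big\{\mathrm{TV}_k,\ 15\,W_k^{1/7}\big\}+18\,\nu^{1/14}, \tag{2}$$

*where $\nu$ is the novelty of $\mathcal G$. The last term is at most $\varepsilon$ whenever $k\ge(18/\varepsilon)^{14}\min\{m,n\ln n\}$.*

The coefficient $1$ of $\mathrm{TV}_k$ cannot be reduced. If the attributes on one component are replaced by a new categorical value, then $\mathrm{ed}$ and $\mathrm{TV}_k$ both equal that component's share of the edges.

For small fixed $\varepsilon$, the worst-case length is optimal up to the factor $\ln n$. There are pairs with $n$ nodes, $O(n)$ edges and $\mathrm{ed}=\Omega(1)$ that the $\Omega(n)$-dimensional Weisfeiler-Lehman algorithm does not distinguish (O'Donnell et al., 2014; see also Dahan et al., 2026). Dimension $k+1$ determines the number of $(k+1)$-tuples with given equalities, adjacencies and degrees, and hence the WEAVE distribution. These pairs therefore have $\mathrm{TV}_k=0$ up to a length linear in $n$.

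### 3.5 ENCODING AND EMBEDDING DISTRIBUTIONS

Theorem 1 removes the assumption of a perfect autoencoder. As in SEED, write a WEAVE as a matrix $\mathbf X$ whose columns hold the attributes and the one-hot earliest visit times. We use the Frobenius norm.

**Corollary 1.** *In the setting of Theorem 1, let $f$ be an encoder and $g$ an $L$-Lipschitz decoder, with $\mathbb E\|\mathbf X-g(f(\mathbf X))\|^2\le\gamma(k+1)$ on both graphs. Let $D$ be the first-order Wasserstein distance between the two distributions of $f(\mathbf X)$. Then*

$$\mathrm{ed}(\mathcal G,\mathcal H)\le15\Big(2\sqrt\gamma+\frac{LD}{\sqrt{k+1}}\Big)^{1/7}+18\,\nu^{1/14}.$$

It also removes the assumption that all WEAVEs are enumerated. The next statement uses SEED's identity kernel, that is, averaging.

**Corollary 2.** *Consider $Q$ graphs as in Theorem 1, each of novelty at most $(\varepsilon/36)^{14}$. There is an encoder, depending on the collection, with the following property. Represent each graph by the average code of $s\ge128\,\varepsilon^{-2}\ln(Q^3/\delta)$ independent stationary WEAVEs. With probability at least $1-\delta$, all pairs that are isomorphic with attributes are within $\varepsilon/8$ in the maximum norm, and all pairs with $\mathrm{ed}\ge\varepsilon$ are at least $3\varepsilon/8$ apart.*

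We do not claim that this encoder can be computed efficiently.

## 4 WALK LENGTH AND SAMPLE NUMBER

We now ask when both parameters can be polynomial in the accuracy and independent of graph size.

**Theorem 2.** *Let $\mathcal C$ be a minor-closed class and let $\Delta\ge3$. Both statements below hold for stationary starts and for uniform starts.*

*(a) Suppose that $\mathcal C$ has pathwidth at most $p$, and put $w=p\Delta$. There is a constant $C_w$ such that, for every attributed $\mathcal G\in\mathcal C$ of maximum degree at most $\Delta$, every attributed $\mathcal H$ with the same numbers of nodes and edges, and every $k$,*

$$\mathrm{ed}(\mathcal G,\mathcal H)\le\Delta\cdot\mathrm{TV}_k+C_w\,k^{-1/(42(w+1))}.$$

*(b) Suppose that $\mathcal C$ has unbounded pathwidth. For every power of two $b\ge2$ there are $\mathcal G,\mathcal H\in\mathcal C$, with the same underlying forest of maximum degree $3$ and with three categorical attribute values, such that*

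$$\mathrm{ed}(\mathcal G,\mathcal H)\ge\frac1{14b^3}\qquad\text{and}\qquad \mathrm{TV}_k\le(k+1)\,2^{1-b}\quad\text{for every }k.$$

Suppose that we must decide, with success probability $2/3$, which of two given graphs with $\mathrm{ed}\ge\varepsilon$ produced $s$ independent WEAVEs. In case (a), a length polynomial in $1/\varepsilon$ gives $\mathrm{TV}_k\ge\varepsilon/2\Delta$, so $s=O(\Delta^2/\varepsilon^2)$ suffices. In case (b), success requires $s\cdot\mathrm{TV}_k\ge1/3$. Hence $s(k+1)\ge2^b/6=\exp(\Omega(\varepsilon^{-1/3}))$ for $\varepsilon=1/(14b^3)$. This lower bound applies to every encoder and every kernel.

## 5 CONCLUSION

For graphs with equally many edges, comparing stationary WEAVEs controls edit distance as soon as the walks have low novelty, which always happens by length $O_\varepsilon(n\log n)$. On minor-closed classes of attributed graphs under a degree bound $\Delta\ge3$, a few short walks suffice exactly when the pathwidth is bounded. The exponents are not optimized, and the constants are too large to certify the parameter values used in practice. The best exponents in (2) remain open, as does the efficient learning of encoders that realize Corollary 2.

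## REFERENCES

D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

Anonymous. Inductive and unsupervised representation learning on graph structured objects. Manuscript under double-blind review. Cited as the SEED paper.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

D. Chen, T. H. Schulz, and K. Borgwardt. Learning long range dependencies on graphs via random walks. arXiv:2406.03386, 2024.

A. Dahan, M. Grohe, D. Neuen, and T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.

G. Elek. Finite graphs and amenability. arXiv:1204.0449, 2012.

T. Fleiner. A fixed-point approach to stable matchings and some applications. *Mathematics of Operations Research*, 2003.

P. Floréen, P. Kaski, V. Polishchuk, and J. Suomela. Almost stable matchings in constant time. arXiv:0812.4893, 2008.

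D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.

S. Ivanov and E. Burnaev. Anonymous walk embeddings. *ICML*, 2018.

T. Kavitha. A size-popularity tradeoff in the stable marriage problem. *SIAM Journal on Computing*, 2014.

J. Kim, O. Zaghen, A. Suleymanzade, Y. Ryou, and S. Hong. Revisiting random walks for learning on graphs. *ICLR*, 2025.

N. G. Kinnersley. The vertex separation number of a graph equals its path-width. *Information Processing Letters*, 1992.

Z. Király. Better and simpler approximation algorithms for the stable marriage problem. *Algorithmica*, 2011.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

S. Micali and Z. A. Zhu. Reconstructing Markov processes from independent and anonymous experiments. *Discrete Applied Mathematics*, 2016.

R. B. Munteanu and L. Păunescu. On Krein-Milman theorem for the space of sofic representations. arXiv:2107.01236, 2021.

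I. Namioka. Følner's conditions for amenable semi-groups. *Mathematica Scandinavica*, 1964.

I. Newman and C. Sohler. Every property of hyperfinite graphs is testable. *SIAM Journal on Computing*, 2013.

R. O'Donnell, J. Wright, C. Wu, and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.

N. Robertson and P. D. Seymour. Graph minors. I. Excluding a forest. *Journal of Combinatorial Theory, Series B*, 1983.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

## A LEMMA 3

The proof of Lemma 1 compares traversal counts with visit counts. For a stationary walk, let $N(a)$ count the traversals of the arc $a$, and put

$$x(u)=\frac{|\{0\le t\le k:X_t=u\}|}{d(u)}.$$

Then $\mathbb E\,x(u)=(k+1)/2m$ and $\sum_ud(u)x(u)=k+1$. We write $\mathrm{Ent}$ for Shannon entropy in nats.

**Lemma 3.** *Let $A$ be a random set of arcs, with arbitrary dependence on the walk. Then*

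$$\mathbb E\sum_{(u,v)\in A}\big(N(u,v)-x(u)\big)\le\sqrt{k\cdot\min\{\mathbb E|A|,\ \mathrm{Ent}(A)/2\}}.$$

*The same bound holds with $x(v)$ in place of $x(u)$.*

*Proof.* For $a=(u,v)$ define

$$Z(a)=\sum_{t=1}^k\Big(\mathbf 1[(X_{t-1},X_t)=a]-\frac{\mathbf 1[X_{t-1}=u]}{d(u)}\Big),\qquad Z(A)=\sum_{a\in A}Z(a).$$

Since $N(a)-x(u)\le Z(a)$, it suffices to bound $\mathbb E Z(A)$.

The summands of $Z(a)$ are martingale differences with second moment at most $1/2m$. Thus $\sum_a\mathbb EZ(a)^2\le k$, and Cauchy-Schwarz gives $\mathbb EZ(A)\le\sqrt{k\,\mathbb E|A|}$.

For a fixed set $B$, each martingale increment of $Z(B)$ lies, given the past, in an interval of length $1$. Hoeffding's lemma gives $\mathbb Ee^{\lambda Z(B)}\le e^{\lambda^2k/8}$. With $p(B)=\Pr[A=B]$, we obtain

$$\mathbb E\big[p(A)e^{\lambda Z(A)}\big]\le\sum_Bp(B)\,\mathbb Ee^{\lambda Z(B)}\le e^{\lambda^2k/8}.$$

By Jensen's inequality, $\lambda\,\mathbb EZ(A)\le\mathrm{Ent}(A)+\lambda^2k/8$. Optimizing over $\lambda>0$ gives $\mathbb EZ(A)\le\sqrt{k\,\mathrm{Ent}(A)/2}$.

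For the last assertion, reverse the walk and all arcs of $A$. The reversed walk has the same distribution. ∎

## B PROOF FOR LEMMA 1

Let $X$ and $Y$ be the coupled walks, with normalized visit counts $x$ and $y$ and traversal counts $N_X$ and $N_Y$.

**A random alignment.** Call a position *good* if $\mathcal E$ occurs and the position is not a mismatch. For good positions $s$ and $t$, the earliest visit times show that $X_s=X_t$ if and only if $Y_s=Y_t$. Setting $\varphi(X_t)=Y_t$ at all good positions therefore defines an alignment $\varphi$, which is empty outside $\mathcal E$.

Let $g(a)$ count the steps of $X$ along $a$ whose two positions are both good. If $g(a)>0$, then $\varphi$ keeps $a$. Every kept arc satisfies $g(a)\le\min\{N_X(a),N_Y(\varphi a)\}$. A mismatch affects at most two steps, so

$$\sum_ag(a)\ge\big(k-2(k+1)c\big)\mathbf 1_{\mathcal E}. \tag{3}$$

**The weights.** Put $z(u)=\min\{x(u),y(\varphi u)\}$ on $\mathrm{dom}\,\varphi$. For $\theta>0$, let $\varphi_\theta$ be the restriction of $\varphi$ to $\{z>\theta\}$. For each nonempty alignment $\psi$ define

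$$\mu_\psi=\frac{2m}{k+1}\,\mathbb E\int_0^\infty\mathbf 1[\varphi_\theta=\psi]\,d\theta .$$

The alignments using a node $u$ of $\mathcal G$ have total weight at most $\frac{2m}{k+1}\mathbb E[x(u)\mathbf 1_{\mathcal E}]\le1$. The same holds in $\mathcal H$ with $y$, so $\mu$ is a fractional alignment. Multiplying these bounds by degrees and summing over both graphs gives

$$\beta\le2\Pr[\mathcal E]-2\alpha. \tag{4}$$

Moreover,

$$(k+1)\,\alpha=\mathbb E\sum_{(u,v)\text{ kept by }\varphi}\min\{x(u),x(v),y(\varphi u),y(\varphi v)\}. \tag{5}$$

**The value.** Order the nodes of $\mathrm{dom}\,\varphi\sqcup\mathrm{im}\,\varphi$ by increasing $x$- or $y$-value, breaking ties by a fixed rule. Let $S$ be a set of kept arcs that contains every arc with $g>0$. Split $S$ into $S_1,\dots,S_4$ according to which of $u,v,\varphi u,\varphi v$ comes first in this order.

We apply Lemma 3 to $S_1$ and $S_2$ in $\mathcal G$, and to $\varphi S_3$ and $\varphi S_4$ in $\mathcal H$. The choice of $S$ depends on which term attains the minimum in (1).

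- If $k\nu=\mathbb E\,r_E$, take $S=\{a:g(a)>0\}$. Each of the four sets has at most $2r_E$ arcs.
- If $k\nu=\ln n\cdot\mathbb E\,r_V$, take all kept arcs. Each of the four sets is then determined by the ordered list of nodes, each written with its side and its partner under $\varphi$. With an end marker, this is a prefix-free description by at most $2r_V+1$ symbols from an alphabet of size at most $2n^2+1$. Since $r_V\ge2$ and $n\ge2$, the entropy is at most $2.5\,\mathbb E\,r_V\cdot3.2\ln n=8k\nu$.

In either case each application of Lemma 3 has error at most $2k\sqrt\nu$. Restricting the sum in (5) to $S$ gives

$$(k+1)\,\alpha\ge\mathbb E\big[N_X(S_1)+N_X(S_2)+N_Y(\varphi S_3)+N_Y(\varphi S_4)\big]-8k\sqrt\nu\ \ge\ \mathbb E\sum_ag(a)-8k\sqrt\nu .$$

By (3) and $1/(k+1)\le\sqrt\nu$, we conclude that $\alpha\ge\Pr[\mathcal E]-\eta$. Then (4) gives $\beta\le2\eta$. ∎

## C PROOF FOR LEMMA 2

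For every integer $T\ge1$ we construct a random alignment $\varphi$ with

$$\frac{\mathbb E\,\mathrm{keep}(\varphi)}{2m}\ge\alpha-\frac3T-4T^6\beta. \tag{6}$$

This suffices. If $0<\beta\le1$, take $T=\lfloor\beta^{-1/7}\rfloor\ge\beta^{-1/7}/2$. If $\beta=0$, let $T\to\infty$. If $\beta>1$, the lemma is trivial.

**Two markets.** Independently for each alignment $\psi$, take a Poisson number of copies with mean $T^2\mu_\psi$. List all copies as $\psi_1,\dots,\psi_J$. A *color* is a pair $(j,i)$ with $1\le j\le T$ and $1\le i\le J$, and $j$ is its *level*. Colors are ordered lexicographically.

We form two bipartite multigraphs, whose vertices we call *agents* and whose edges we call *links*.

- The *node market* has the nodes of $\mathcal G$ on the left and those of $\mathcal H$ on the right. For every color $(j,i)$ and every $u\in\mathrm{dom}\,\psi_i$, a link of that color joins $u$ to $\psi_i(u)$.
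- The *arc market* has the arcs of $\mathcal G$ on the left and those of $\mathcal H$ on the right. For every color $(j,i)$ and every arc $a$ kept by $\psi_i$, a link of that color joins $a$ to $\psi_i(a)$.

Alignments are injective, so the links at any agent have distinct colors and are totally ordered.

**Two operations.** For a finite ordered set $C$ and $S\subseteq C$, let $\mathrm{up}_C(S)$ be $S$ together with the least element of $C\setminus S$, if there is one. Let $\mathrm{down}_C(S)$ be $S$ without its greatest element, if there is one. Either operation $F$ has the following properties.

1. It is monotone under inclusion, and $|F_C(S)\triangle F_C(S')|\le|S\triangle S'|$.
2. For $C'\subseteq C$, the sets $F_C(S)\cap C'$ and $F_{C'}(S\cap C')$ differ in at most one element.

For property 1, adding one element to $S$ removes nothing from $F_C(S)$ and adds at most one element to it. For property 2, if $F_C$ adds or removes an element of $C'$, then $F_{C'}$ adds or removes the same element. Otherwise $F_C(S)\cap C'=S\cap C'$, and $F_{C'}$ changes at most one element.

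**The proposal process.** In each market, start with the empty set of links $R_0$. Obtain $O_t$ from $R_t$ by applying $\mathrm{up}$ at every left agent. Obtain $R_{t+1}$ from $O_t$ by applying $\mathrm{down}$ at every right agent. Thus $O_t$ contains the offers made so far, and $R_{t+1}$ contains the rejected ones.

Monotonicity and induction give $R_t\subseteq R_{t+1}\subseteq O_t$. The set $M_t=O_t\setminus R_{t+1}$ has at most one link at each right agent. It lies in $O_t\setminus R_t$, so it also has at most one link at each left agent. Hence $M_t$ is a matching.

**The arc matching is large.** In this step we work in the arc market. Let $\Lambda$ be its number of links of level $1$, so that $\mathbb E\Lambda=2mT^2\alpha$. There are $T\Lambda$ links in all. We can therefore choose $t<T^4$ with $|R_{t+1}\setminus R_t|\le\Lambda/T^3$. Fix the first such $t$.

Assign a number $h\in[0,1]$ to each agent. For each link of $M_t$, of level $j$, give its left end $1-(j-1)/T$ and its right end $j/T$. Give $1$ to the left end of each link in $R_{t+1}\setminus R_t$. Give $0$ to all other agents. Then

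$$\sum_ah(a)\le|M_t|+\frac{2m}T+\frac\Lambda{T^3}. \tag{7}$$

We claim that $h(a)+h(a')\ge1$ whenever a left agent $a$ is linked to a right agent $a'$. Such agents are linked at every level. If $h(a)<1$, there are two cases.

- The agent $a$ is matched at a level $j\ge2$. Then its links of level $j-1$ lie in $R_t\subseteq O_t$. Since $a'$ is matched by its greatest link in $O_t$, we have $h(a')\ge(j-1)/T$.
- All links of $a$ lie in $R_t$. Then $a'$ is matched at level $T$, and $h(a')=1$.

This proves the claim. Let $D(a)$ be the number of level-$1$ links at an agent $a$. Summing the claim over the links of level $1$ gives

$$\Lambda\le\sum_ah(a)D(a)\le T^2\sum_ah(a)+\sum_a\big(D(a)-T^2\big)^+ .$$

Each $D(a)$ is Poisson with mean at most $T^2$, so $\mathbb E(D(a)-T^2)^+\le\frac12\mathbb E|D(a)-\mathbb ED(a)|\le T/2$. There are $4m$ agents. Taking expectations, and using (7) and $\alpha\le1$, we find

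$$\mathbb E|M_t|\ge2m\,(\alpha-3/T). \tag{8}$$

**The two markets nearly agree.** Define a map $\pi$ from links of the arc market to links of the node market. It sends a link between $(u,v)$ and $(u',v')$ to the link of the same color between $u$ and $u'$. It identifies the links at an arc, in order, with a subset of the links at the tail of that arc. Call the arc *defective* if this subset is proper, and let $I$ count the defective arcs of both graphs.

A sampled alignment $\psi$ makes $\mathrm{vol}(\mathrm{dom}\,\psi)-\mathrm{keep}(\psi)$ arcs of $\mathcal G$ defective, and $\mathrm{vol}(\mathrm{im}\,\psi)-\mathrm{keep}(\psi)$ arcs of $\mathcal H$. Every defect arises in this way, so

$$\mathbb E\,I\le2mT^2\beta .$$

For link sets $S^{\rm arc}$ and $S^{\rm node}$ in the two markets, define their *discrepancy* as $|S^{\rm arc}\triangle\pi^{-1}(S^{\rm node})|$. Apply $\mathrm{up}$ in both markets and count the discrepancy separately at each left agent of the arc market. By properties 1 and 2, it does not increase at a nondefective arc, and it increases by at most one at a defective arc. The same holds for $\mathrm{down}$ and the right agents. A full round therefore adds at most $I$.

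The discrepancy starts at zero. Consequently the two sets $O_t$, and also the two sets $R_{t+1}$, have discrepancy at most $T^4I$. All but at most $2T^4I$ links of the arc matching $M_t$ are thus mapped by $\pi$ into the node matching $M_t$. The identical argument applies with heads in place of tails, with a defect count $I'$ satisfying the same bound in expectation.

Let $\varphi$ be the node matching at time $t$. Every link joins compatible nodes, so $\varphi$ is an alignment. If a link of the arc matching is mapped into $\varphi$ by both projections, then $\varphi$ keeps its left arc. Distinct links of a matching have distinct left arcs. Hence $\mathrm{keep}(\varphi)$ is at least the size of the arc matching minus $2T^4(I+I')$. With (8), this proves (6). ∎

## D PROOFS FOR THEOREM 1 AND ITS COROLLARIES

*Proof of Theorem 1.* Any coupling of WEAVEs lifts to a coupling of walks, by sampling each walk conditionally on its WEAVE. For $\eta\le1$, Lemmas 1 and 2 give

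$$\mathrm{ed}(\mathcal G,\mathcal H)\le1-\Pr[\mathcal E]+\eta+10(2\eta)^{1/7}\le1-\Pr[\mathcal E]+13\,\eta^{1/7}.$$

For $\eta>1$, the final bound on $\mathrm{ed}$ is trivial.

First take a maximal coupling, and let $\mathcal E$ be the event that the WEAVEs are equal. Then $1-\Pr[\mathcal E]=\mathrm{TV}_k$ and $\eta=9\sqrt\nu$. Next take a coupling that attains $W_k$, and let $\mathcal E$ be the whole space. Then $\eta=2W_k+9\sqrt\nu$.

The seventh root is subadditive, $13\cdot9^{1/7}<18$, and $13\cdot2^{1/7}<15$. This proves (2). The last assertion follows from (1). ∎

*Proof of Corollary 1.* Each mismatch contributes at least $1$ to $\|\mathbf X-\mathbf Y\|^2$. Therefore $c\le\sqrt c\le\|\mathbf X-\mathbf Y\|/\sqrt{k+1}$. Lift an optimal coupling of the codes to a coupling of WEAVEs. The triangle inequality through $g(f(\mathbf X))$ and $g(f(\mathbf Y))$ gives $\mathbb E\|\mathbf X-\mathbf Y\|\le2\sqrt{\gamma(k+1)}+LD$. Substitute the resulting bound on $W_k$ into (2). ∎

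*Proof of Corollary 2.* By (2), each pair with $\mathrm{ed}\ge\varepsilon$ has an event whose probabilities under the two WEAVE distributions differ by at least $\varepsilon/2$. Let the encoder list the indicators of these events, one per pair. By Hoeffding's inequality, all coordinate averages of all graphs are within $\varepsilon/16$ of their expectations, except with probability at most $Q^3e^{-s\varepsilon^2/128}\le\delta$. Isomorphic graphs have equal expectations, and both conclusions follow. ∎

## E PROOF FOR THEOREM 2(a)

Pathwidth equals vertex separation number (Kinnersley, 1992). Thus the nodes of $\mathcal G$ can be numbered $1,\dots,n$ so that, for each $i$, at most $p$ nodes numbered at most $i$ have a neighbor beyond $i$.

For $i\in\mathbb Z$, *gap $i$* lies between $i$ and $i+1$. An edge $uv$ with $u<v$ has *length* $v-u$ and crosses the gaps $u,\dots,v-1$. Each gap is crossed by at most $w$ edges. Hence degrees are at most $2w$, the total edge length is at most $wn$, and each node has stationary probability at most $2w/n$.

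**Most nodes are surrounded by many disjoint cuts.** Fix an integer $q\ge2$, and put $L_j=q^{3j}$ and $D_j=q^2L_j$. Taking disjoint copies of $\mathcal G$, numbered consecutively, changes neither $w$ nor the WEAVE distribution. While estimating $\mathbb E\,r_E$, we may therefore assume $n\ge L_{w+1}$.

Call a gap *$j$-clean* if no edge crossing it has length in $(L_j,L_{j+1}]$. By pigeonhole, every gap is $j$-clean for some $j\in\{0,\dots,w\}$. The *type* of node $u$ is the least such $j$ for gap $u$. A node $u$ of type $j$ is *bad* if either of the following holds.

1. An edge longer than $L_{j+1}$ has an end in $[u-D_j,u+D_j]$.
2. One of the windows of gaps $\{u,\dots,u+D_j-1\}$ and $\{u-D_j+1,\dots,u\}$ contains fewer than $qL_j$ gaps that are $j$-clean.

Fix $j$. At most $wn/L_{j+1}$ edges are longer than $L_{j+1}$, and each affects at most $6D_j$ nodes. So condition 1 holds for at most $6wn/q$ nodes.

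For condition 2, cover $\{1,\dots,n\}$ by at most $2n/D_j$ blocks of $D_j$ consecutive integers. In one block, consider the nodes of type $j$ whose right window has too few $j$-clean gaps. Their gaps are $j$-clean and lie in the right window of the leftmost such node, so there are fewer than $qL_j=D_j/q$ of them. Left windows are symmetric, and so condition 2 holds for at most $4n/q$ nodes. Summing over $j$, the bad nodes have stationary probability $O_w(1/q)$.

Let $u$ have type $j$ and not be bad. Starting from $g_0=u$, select every $L_j$-th $j$-clean gap in each window. This gives gaps $g_{-(q-1)}<\dots<g_{q-1}$, spaced at least $L_j$ apart. For $1\le i<q$, let $S_i$ be the set of nodes in $(g_{-i},g_i]$, which contains $u$.

An edge leaving $S_i$ has length at most $L_{j+1}$, because condition 1 fails. It crosses the $j$-clean gap $g_i$ or $g_{-i}$, so its length is at most $L_j$ and it crosses no other selected gap. Thus the edge boundaries of $S_1,\dots,S_{q-1}$ are pairwise disjoint, and each has at most $2w$ edges.

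**Novelty decays polynomially.** The Nash-Williams inequality states the following (Lyons & Peres, 2016, Chapter 2). If disjoint edge sets $\Pi_i$ each separate $u$ from a set of nodes, then the walk from $u$ reaches that set before returning with probability at most $\big(d(u)\sum_i|\Pi_i|^{-1}\big)^{-1}$. Our walk therefore leaves $S_{q-1}$ before returning to $u$ with probability at most $2w/(q-1)$. This is also true if one of the boundaries is empty.

The expected number of visits to a node $v$ before the first return is at most $d(v)/d(u)\le2w$, and $|S_{q-1}|\le2q^{3w+2}$. By Markov's inequality,

$$\Pr\nolimits_u[\text{no return within }t\text{ steps}]\le\frac{2w}{q-1}+\frac{4wq^{3w+2}}{t}.$$

Take $q=\lfloor t^{1/(3w+3)}\rfloor$; the values of $t$ with $q<2$ affect only the constant. The stationary walk then fails to return to $X_0$ within $t$ steps with probability $O_w(t^{-1/(3w+3)})$. By reversibility, this is the probability that $X_t$ is a new node. Summing over $t$ and using $r_E\le w\,r_V$ gives

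$$\nu\le\frac{\mathbb E\,r_E}{k}=O_w\big(k^{-1/(3w+3)}\big). \tag{9}$$

With Theorem 1, this proves part (a) for stationary starts.

**Uniform starts.** Return to the original graphs, each with $n$ nodes, and let $U_{\mathcal G}$ and $U_{\mathcal H}$ be their WEAVE distributions under a uniform start. For a WEAVE $\xi$, let $\hat d(\xi)$ be the number of distinct edges at the starting node that the walk traverses. Define $\tilde P_{\mathcal G}(\xi)=\frac n{2m}\hat d(\xi)U_{\mathcal G}(\xi)$, and likewise $\tilde P_{\mathcal H}$. Since $\hat d\le d(X_0)$, we have $\tilde P_{\mathcal G}\le P_{\mathcal G}$ and $\tilde P_{\mathcal H}\le P_{\mathcal H}$. Also,

$$1-\sum_\xi\tilde P_{\mathcal G}(\xi)=\frac1{2m}\sum_{(v,u)}\Pr\nolimits_u[\text{edge }uv\text{ is not traversed within }k\text{ steps}].$$

The right side is the probability that a stationary walk of $k+1$ steps never reuses its first edge. By reversal, step $t$ uses a new edge with the same probability that the first edge is not reused by step $t$. These probabilities do not increase with $t$, and their sum over $t\le k$ is $\mathbb E\,r_E$. So the right side is at most $\mathbb E\,r_E/k$.

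Finally, $\frac n{2m}\hat d\le\Delta$ on the support of $U_{\mathcal G}$. Hence

$$\mathrm{TV}(P_{\mathcal G},P_{\mathcal H})\le1-\sum_\xi\min\{\tilde P_{\mathcal G}(\xi),\tilde P_{\mathcal H}(\xi)\}\le\frac{\mathbb E\,r_E}k+\Delta\cdot\mathrm{TV}(U_{\mathcal G},U_{\mathcal H}).$$

Theorem 1 and (9) complete the proof. ∎

## F PROOF FOR THEOREM 2(b)

Graphs that exclude a fixed forest as a minor have bounded pathwidth (Robertson & Seymour, 1983). Thus $\mathcal C$ contains every forest.

**Construction.** Take a complete binary tree of depth $3b$ and attach a path of length $\ell=12b^2$ to each leaf. Call the resulting tree $\mathcal T$, and call the far ends of the paths *tips*. A *group* is a rooted subtree of the binary tree with $b$ leaves, together with its $b$ paths. There are $2^{3b}/b$ disjoint groups.

Label each tip with a bit, and give all other nodes a third attribute value. Let $\mathcal G$ be the disjoint union of all labeled copies of $\mathcal T$ in which every group has even bit sum. Define $\mathcal H$ in the same way with odd sums. The two unions have equally many copies.

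**Edit distance.** Suppose that an alignment keeps every edge of a group. It maps the $b$ tips to distinct tips with the same bits, at pairwise distance at most $2(\ell+\log_2b)$. Tips of different groups are farther apart than this. So the images are exactly the tips of one group of $\mathcal H$, which contradicts parity.

Every alignment therefore loses an edge in every group. The total number of edges is less than $b(\ell+2)\le14b^3$ times the number of groups, so $\mathrm{ed}\ge1/(14b^3)$.

**WEAVE distributions.** For either start, a walk on $\mathcal G$ or $\mathcal H$ amounts to a walk on $\mathcal T$ together with an independent, uniformly random admissible labeling. If the walk misses a tip in every group, then the bits of the distinct tips that it visits are independent and uniform in both cases. Hence $\mathrm{TV}_k$ is at most the probability that the walk on $\mathcal T$ visits all tips of some group. We may assume $k\le2^b$, since otherwise the claimed bound exceeds $1$.

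Start the walk at a tip, and fix another tip of its group. The walk first meets the path from the root to that tip at distance at most $3b$ from the root. By gambler's ruin on this path, it reaches that tip before the root with probability at most $3b/(3b+\ell)\le1/(4b)$. So it reaches some other tip of the group before the root with probability at most $1/4$.

From the root, symmetry shows that the walk is in a given group at a given time with probability at most $b/2^{3b}$. It enters that group within $k$ steps with probability at most $b/4^b\le1/4$. Thus, from any tip, the walk visits a different tip of the same group within $k$ steps with probability at most $1/2$.

To visit all tips of a group, the walk must be at one of its tips at some time $t\le k$ and then make $b-1$ such moves in succession. For each $t$, the strong Markov property bounds this probability by $2^{1-b}$. A union bound over $t$ gives $\mathrm{TV}_k\le(k+1)2^{1-b}$. ∎
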